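\documentclass[11pt,reqno]{amsart}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\energy}{\mathrm{E}}
\newcommand{\length}{\mathrm{L}}
\newcommand{\curves}{\Xi}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Error Estimates for Discrete Energy Minimization via Convexity]{
    Error Estimates for Discrete Energy Minimization \\
    in Euclidean Space via Convexity
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
    We consider a smooth, uniformly elliptic and globally Lipschitz Riemannian metric on $\R^D$, and curves joining two closed sets, at least one of which is bounded. Kitaoka proved that the linear interpolation of a minimizer of the discretized energy with $N$ subintervals has energy within $O(N^{-1/2})$ of the minimum. We give a short proof of this theorem from Jensen's inequality and a comparison of the metric at two points. No Christoffel symbols, second derivatives of curves or Morrey-type inequalities are used. The proof treats the trapezoidal and left-endpoint rules together, and its constant is explicit and independent of $D$. A few further lines improve the rate, for both the energy and the squared length, to $O(N^{-1})$.
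\end{abstract}

\maketitle

\section{Introduction}

Shortest paths for a Riemannian metric have to be computed in many applications, among them contour detection \cite{CK97} and shape analysis \cite{RW15}. A common method is to discretize the energy of a curve by finite differences and a quadrature rule, to minimize over the nodes, and to join the nodes by segments. Kitaoka \cite{Kit25} showed that the resulting polygon has an energy error $O(N^{-1/2})$, also when the endpoints range over closed sets. Most of that analysis is devoted to a two-sided bound for the discretization error along a minimal geodesic, which calls for control of its second derivative.

In this paper, we observe that only one side of that bound is needed, and that this side follows from convexity. A finite difference is an average of velocities, and averaging cannot increase the mean of a fixed positive quadratic form. It is therefore unnecessary to show that finite differences approximate derivatives at all.

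We first fix the notation. Let $g_x(u,u)=u^\top H(x)u$ be a $C^\infty$ Riemannian metric on $\R^D$. We write $\|\cdot\|_2$ for the Euclidean norm and $\|\cdot\|_{\mathcal B}$ for the operator norm. Given non-empty sets $X^{(0)},X^{(1)}\subset\R^D$, let $\curves$ be the set of continuous piecewise $C^1$ curves $\gamma\colon[0,1]\to\R^D$ with $\gamma(0)\in X^{(0)}$ and $\gamma(1)\in X^{(1)}$. The energy, the length, and the distance between the two sets are
\[
    \energy^g(\gamma):=\int_0^1 g_{\gamma}(\dot\gamma,\dot\gamma)\,dt,
    \qquad
    \length^g(\gamma):=\int_0^1 g_{\gamma}(\dot\gamma,\dot\gamma)^{1/2}\,dt,
    \qquad
    d:=\inf_{\gamma\in\curves}\length^g(\gamma).
\]
For an integer $N\ge1$, put $t_n:=n/N$ and $I_n:=(t_n,t_{n+1})$. Let $\curves^N$ be the set of point sequences $\gamma^{\mathrm p}=(x_0,\dots,x_N)$ in $\R^D$ with $x_0\in X^{(0)}$ and $x_N\in X^{(1)}$. For a parameter $\theta\in[0,1]$, set
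\[
    \beta_n:=N(x_{n+1}-x_n),
    \quad
    z_n:=(1-\theta)x_n+\theta x_{n+1},
    \quad
    \energy^g_{\theta,N}(\gamma^{\mathrm p}):=\frac1N\sum_{n=0}^{N-1}g_{z_n}(\beta_n,\beta_n).
\]
In the terminology of \cite{Kit25}, $\theta=1/2$ is the trapezoidal rule and $\theta=0$ is the left-endpoint rule. The linear interpolation $\gamma^{\mathrm{pl}}\in\curves$ is given by $\gamma^{\mathrm{pl}}(t):=x_n+(t-t_n)\beta_n$ for $t_n\le t\le t_{n+1}$.

The main error estimate is the following.

\begin{theorem}
    \label{theo:main}
    Suppose that there are constants $c_1,c_2>0$ and $L_H\ge0$ with
    \begin{equation}
        c_1\|u\|_2^2\le g_x(u,u)\le c_2\|u\|_2^2,
        \qquad
        \|H(x)-H(y)\|_{\mathcal B}\le L_H\|x-y\|_2
        \label{eq:assumption}
    \end{equation}
    for all $x,y,u\in\R^D$. Let $X^{(0)},X^{(1)}$ be non-empty and closed, with at least one of them bounded. Put
    \[
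        \lambda:=L_Hc_1^{-3/2},
        \qquad
        C:=\lambda d^3(1+\lambda d)^{3/2}.
    \]
    Let $\theta\in[0,1]$ and $N\ge1$. Then $\min_{\curves}\energy^g=d^2$, the functional $\energy^g_{\theta,N}$ attains its minimum on $\curves^N$, and every minimizer $\gamma^{*\mathrm p}$, with linear interpolation $\gamma^{*\mathrm{pl}}$, satisfies
    \begin{equation}
        \min_{\curves}\energy^g-\frac{C}{N^{1/2}}
        \le
        \energy^g(\gamma^{*\mathrm{pl}})-\frac{C}{N^{1/2}}
        \le
        \energy^g_{\theta,N}(\gamma^{*\mathrm p})
        \le
        \min_{\curves}\energy^g+\frac{C}{N}.
        \label{eq:main}
    \end{equation}
\end{theorem}

The case $\theta=1/2$ is the main theorem of Kitaoka \cite[Theorem 1.1]{Kit25}, here with a constant depending only on $c_1$, $L_H$ and $d$. The case $\theta=0$ implies \cite[Theorem 1.3]{Kit25}. Since $(\length^g)^2\le\energy^g$, the length estimates \cite[Theorems 1.2 and 1.4]{Kit25} follow too.

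The proof moves the base point of the metric twice. Moving it from a minimal geodesic to the points $z_n$ bounds the discrete minimum from above. Moving it from the points $z_n$ to the polygon bounds the energy of $\gamma^{*\mathrm{pl}}$.

The inequalities obtained in that proof also give a better rate.

\begin{theorem}
    \label{theo:first_order}
    Under the assumptions of Theorem \ref{theo:main}, put $C':=\lambda d^3(1+\lambda d)(2+\lambda d)$. Then every minimizer $\gamma^{*\mathrm p}$ satisfies
    \[
        \bigl|\energy^g_{\theta,N}(\gamma^{*\mathrm p})-d^2\bigr|\le\frac{C'}{N},
        \qquad
        0\le\length^g(\gamma^{*\mathrm{pl}})^2-d^2
        \le\energy^g(\gamma^{*\mathrm{pl}})-d^2\le\frac{2C'}{N}.
    \]
\end{theorem}

The closing remark of \cite{Kit25} asks whether the rate $N^{-1/2}$ can be improved given more information on discrete minimizers. Theorem \ref{theo:first_order} shows that it can, with no further hypothesis.

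The rest of the paper is arranged as follows. Section \ref{sec:related} discusses earlier work. Section \ref{sec:existence} contains the routine verification that minimizers exist. We prove Theorem \ref{theo:main} in Section \ref{sec:main} and Theorem \ref{theo:first_order} in Section \ref{sec:first_order}.

\section{Related work}
\label{sec:related}

\subsection*{Energy minimization between two sets}
The problem and the estimate \eqref{eq:main} are due to Kitaoka \cite{Kit25}. There, the last inequality in \eqref{eq:main} is derived from Morrey-type inequalities, a Taylor estimate for finite differences, a bound for the Christoffel symbols, and an a priori estimate from the geodesic equation \cite[Sections 7.1, 7.2, 7.4 and 7.5]{Kit25}. Step 1 in Section \ref{sec:main} replaces all of these. Step 2 is a shortened, one-sided form of the interpolation estimate in \cite[Section 7.3]{Kit25}, and the compactness argument of Section \ref{sec:existence} is essentially the one in that paper.

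\subsection*{Variational time discretization of geodesics}
Rumpf and Wirth \cite{RW15} study discrete energies $N\sum_n\mathcal W[x_n,x_{n+1}]$ with fixed endpoints. They assume coercivity and the uniform consistency condition $\mathcal W=\operatorname{dist}^2+O(\operatorname{dist}^3)$. Their Theorem 4.5 gives the error $O(N^{-1})$ for the discrete minimum, and its upper bound uses equally spaced points on a geodesic, as do \cite{Kit25} and the present paper. Their Theorem 4.6 bounds every step of a minimizer by $O(N^{-1})$; it is proved by cutting the path at its longest step and arguing by contradiction as $N\to\infty$.

After consistency has been verified for $\energy^g_{\theta,N}$, these results can be combined with an interpolation estimate to give another route to the rates above. What we add is a shorter, direct argument. It does not compare $\mathcal W$ with the distance between consecutive nodes, and the bound on the steps, needed only for Theorem \ref{theo:first_order}, comes from expanding one sum of squares.

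\subsection*{Lagrangian functionals and numerical integration}
Freezing the position in a Lagrangian and using convexity in the velocity is a classical device in the calculus of variations. It appears, for example, in the lower semicontinuity argument of \cite[Theorem 4.3]{RW15}. Davis and Sethuraman \cite{DS19} use convexity in the velocity and Lipschitz dependence on the position to prove convergence of Riemann-sum costs on random graphs. For the Freidlin--Wentzell action with multiplicative noise, Hong, Jin and Sheng \cite{HJS25} obtained order $1/2$ for the discrete minimum. According to its abstract, the recent preprint \cite{Jin26} improves this to the sharp order $1$. None of the results mentioned in this section is used below.

\section{Minimal geodesics and discrete minimizers}
\label{sec:existence}

Let $d^g(x,y)$ denote the Riemannian distance between two points. We need one classical fact from differential geometry.

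\begin{proposition}[{Hopf--Rinow \cite{HR31}; see \cite[Chapter 7, Theorem 2.8]{dC92}}]
    \label{prop:HR}
    Let $(M,g)$ be a connected smooth Riemannian manifold such that $(M,d^g)$ is complete. Then any $x,y\in M$ are joined by a smooth geodesic $\sigma\colon[0,1]\to M$ of constant speed $d^g(x,y)$.
\end{proposition}

\begin{proposition}
    \label{prop:existence}
    Under the assumptions of Theorem \ref{theo:main}, $\energy^g_{\theta,N}$ attains its minimum on $\curves^N$. Moreover, there is a smooth $\sigma\in\curves$ with $g_\sigma(\dot\sigma,\dot\sigma)\equiv d^2$, and $\min_{\curves}\energy^g=d^2$.
\end{proposition}

\begin{proof}
    By \eqref{eq:assumption},
    \[
        \energy^g_{\theta,N}(\gamma^{\mathrm p})\ge c_1N\max_n\|x_{n+1}-x_n\|_2^2,
        \qquad
        c_1^{1/2}\|x-y\|_2\le d^g(x,y)\le c_2^{1/2}\|x-y\|_2 .
    \]
    Both sets $X^{(i)}$ are closed and one is bounded. Hence the continuous functions $\energy^g_{\theta,N}$ on $\curves^N$ and $d^g$ on $X^{(0)}\times X^{(1)}$ have compact sublevel sets, and attain their minima. The bounds on $d^g$ also show that it is complete, so Proposition \ref{prop:HR}, applied to a closest pair, gives $\sigma$. Finally, the Cauchy--Schwarz inequality gives
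    \begin{equation}
        d^2\le\length^g(\gamma)^2\le\energy^g(\gamma)
        \qquad(\gamma\in\curves),
        \label{eq:CS}
    \end{equation}
    with equality for $\gamma=\sigma$.
\end{proof}

\section{Approximation of the minimum energy via convexity}
\label{sec:main}

In this section, we prove Theorem \ref{theo:main}. We measure vectors in the rescaled norm $|u|:=c_1^{1/2}\|u\|_2$. For all $x,y,u\in\R^D$,
\begin{equation}
    |u|^2\le g_y(u,u),
    \qquad
    g_x(u,u)\le\bigl(1+\lambda|x-y|\bigr)\,g_y(u,u).
    \label{eq:compare}
\end{equation}
The first inequality is part of \eqref{eq:assumption}. The second follows from the first, because
\[
    g_x(u,u)-g_y(u,u)\le L_H\|x-y\|_2\|u\|_2^2=\lambda|x-y|\,|u|^2 .
\]

\begin{proof}[Proof of Theorem \ref{theo:main}]
    The existence statements and the first inequality in \eqref{eq:main} follow from Proposition \ref{prop:existence}. Write $e:=\min_{\curves^N}\energy^g_{\theta,N}$.

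    \smallskip
    Step 1: From the geodesic to a point sequence.
    Take $x_n:=\sigma(t_n)$, with $\sigma$ as in Proposition \ref{prop:existence}. Let $t\in I_n$. Since $|\dot\sigma|\le d$, the closed ball of radius $d/N$ about $\sigma(t)$ contains $x_n$ and $x_{n+1}$, and hence $z_n$. The vector $\beta_n=N\int_{I_n}\dot\sigma\,dt$ is the mean of $\dot\sigma$ over $I_n$. Jensen's inequality for the convex function $u\mapsto g_{z_n}(u,u)$, followed by \eqref{eq:compare}, gives
    \[
        g_{z_n}(\beta_n,\beta_n)
        \le N\int_{I_n}g_{z_n}(\dot\sigma,\dot\sigma)\,dt
        \le\Bigl(1+\frac{\lambda d}{N}\Bigr)d^2 .
    \]
    Averaging over $n$, we obtain
    \begin{equation}
        e\le d^2+\frac{\lambda d^3}{N}\le d^2(1+\lambda d).
        \label{eq:upper}
    \end{equation}
    As $\lambda d^3\le C$, this proves the last inequality in \eqref{eq:main}.

    \smallskip
    Step 2: From a discrete minimizer to a curve.
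    Now let $x_n,z_n,\beta_n$ belong to $\gamma^{*\mathrm p}$, and write $\gamma:=\gamma^{*\mathrm{pl}}$. Put $a_n:=g_{z_n}(\beta_n,\beta_n)^{1/2}$, so that $\sum_{n=0}^{N-1}a_n^2=Ne$. For $t\in I_n$, we have $\dot\gamma(t)=\beta_n$, and both $\gamma(t)$ and $z_n$ lie on the segment from $x_n$ to $x_{n+1}$. Thus $|\gamma(t)-z_n|\le|\beta_n|/N\le a_n/N$, and \eqref{eq:compare} gives
    \begin{equation}
        g_{\gamma}(\dot\gamma,\dot\gamma)\le\Bigl(1+\frac{\lambda a_n}{N}\Bigr)a_n^2
        \qquad\text{on }I_n.
        \label{eq:speed}
    \end{equation}
    Integrating over $[0,1]$, we obtain
    \begin{equation}
        \energy^g(\gamma)\le e+\frac{\lambda e}{N}\max_na_n .
        \label{eq:reconstruction}
    \end{equation}
    Since $a_n^2\le Ne$, the last term is at most $\lambda e^{3/2}N^{-1/2}$, and $\lambda e^{3/2}\le C$ by \eqref{eq:upper}. This proves the middle inequality in \eqref{eq:main}.
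\end{proof}

\section{First-order estimates for energy and length}
\label{sec:first_order}

In this section, we prove Theorem \ref{theo:first_order}. By \eqref{eq:reconstruction}, the task is to bound the discrete speeds $a_n$ independently of $N$.

\begin{proof}[Proof of Theorem \ref{theo:first_order}]
    We keep the notation of Step 2. Take square roots in \eqref{eq:speed}, use $(1+s)^{1/2}\le1+s/2$, and integrate. This gives
    \[
        d\le\length^g(\gamma)\le\frac1N\sum_{n=0}^{N-1}a_n+\frac{\lambda e}{2N}.
    \]
    Together with \eqref{eq:upper}, it follows that
    \begin{align*}
        \sum_{n=0}^{N-1}(a_n-d)^2
        &=Ne-2d\sum_{n=0}^{N-1}a_n+Nd^2
        \le N(e-d^2)+\lambda de\\
        &\le\lambda d^3(2+\lambda d)
        \le d^2(1+\lambda d)^2 .
    \end{align*}
    Hence $a_n\le d(2+\lambda d)$ for every $n$. By \eqref{eq:CS}, \eqref{eq:reconstruction} and \eqref{eq:upper},
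    \[
        d^2\le\length^g(\gamma)^2\le\energy^g(\gamma)\le e+\frac{C'}{N}\le d^2+\frac{2C'}{N}.
    \]
    This chain contains both assertions.
\end{proof}

\begin{remark}
    For the reconstructed curve, the rate $N^{-1}$ cannot be improved if the bound must hold for every minimizer and its constant may depend only on $c_1,c_2,L_H,d$ and the two sets.

    To see this, take $D=1$, $X^{(0)}=\{0\}$ and $X^{(1)}=\{-1,1\}$. Choose a smooth $1$-periodic function $\psi\colon\R\to[0,1]$ that vanishes near $0$ and at $\theta$, with $\mu:=\int_0^1\psi\,dx>0$. Define $H(x):=1$ for $x\le0$ and $H(x):=(1+\psi(Nx)/N)^2$ for $x>0$. For every $N$, this metric is smooth, $d=1$, and \eqref{eq:assumption} holds with $c_1=1$, $c_2=4$ and $L_H=4\max|\psi'|$. Every sequence in $\curves^N$ has
    \[
        \energy^g_{\theta,N}(\gamma^{\mathrm p})\ge N\sum_{n=0}^{N-1}(x_{n+1}-x_n)^2\ge(x_N-x_0)^2=1,
    \]
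    with equality for $x_n=n/N$. The linear interpolation of this minimizer has length $1+\mu/N$, so its squared length and its energy exceed $d^2$ by at least $2\mu/N$. The metric here varies with $N$; we make no claim about the best rate for a fixed smooth metric.
\end{remark}

\section*{Generative AI}
The proofs and the text of this paper were produced by an AI model.

\end{document}
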